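\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\States}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Amb}{\mathcal{P}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Reg}{\mathrm{Reg}^\star}
\newcommand{\val}{\mathrm{val}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Distributionally Robust Regret-Optimal Control for Finite-State Systems, Uniformly in the Discount Factor}
\author{Claude}
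\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic causal control of a finite-state system with observed random disturbances, whose conditional law is selected at each stage by an adversary from a given polytope. The controller minimizes its expected regret, or an expected Lipschitz loss of its regret, relative to a $k$-lookahead rule or to the optimal non-causal controller. Polatov and Sabag solved the case of a $k$-lookahead rule and unrestricted disturbances. Our main result is that a single dynamic program of horizon $N$ gives the optimal per-stage regret within $\varepsilon$, together with a $2\varepsilon$-optimal policy, for every discount factor $\gamma\ge 1-1/N$ and every horizon $T\ge N$. The horizon $N$ is exponential in a power of $1/\varepsilon$ and does not depend on $\gamma$ or $T$. Hence the discounted and finite-horizon per-stage regrets have a common limit, and the regret against the non-causal controller can be approximated at a cost that involves neither a lookahead length nor the discount factor. For that benchmark, a sensitivity bound extends the convergence to all compact convex sets of fully supported laws.
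\end{abstract}

\section{Introduction}

A controller that acts under uncertainty can be judged by how much it loses to a competitor that sees the future. Polatov and Sabag~\cite{PS} developed this regret criterion for finite-state systems
\begin{align}\label{eq:dynamics}
s_{t+1}=f(s_t,a_t,w_t),
\end{align}
with state $s_t$, action $a_t$ and disturbance $w_t$. They fix a discount factor $\gamma$ and a benchmark rule that sees $k$ disturbances in advance. Their main theorem computes the optimal worst-case regret, and a policy attaining it, by dynamic programming (DP) on $|\States|^2|\W|^k$ states. They leave the distributionally robust version for future work.

We solve a stagewise form of that version, in which the law of each disturbance lies in an ambiguity set. We also allow the benchmark to be the optimal non-causal controller, which dominates every lookahead rule on every disturbance sequence. Three parties then drive the system: the controller, the adversary who selects the law, and chance.

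The difficulty is that the non-causal benchmark has no finite state. Its past actions keep being revised as disturbances arrive, so the DP must carry a vector of accumulated rewards. A Bellman equation on these vectors is easy to write. However, the cost of solving it by truncation or rounding grows without bound as $\gamma\to1$, and the equation does not show whether the per-stage regret converges. We remove this dependence on $\gamma$.

\medskip
\noindent\textbf{Related work:}
For linear systems, regret against the non-causal controller is treated in~\cite{SGLH}, and with ambiguity in the law of the whole disturbance sequence in~\cite{AYB,KHMH}. Our stagewise ambiguity is that of robust DP~\cite{Iyengar}. In finite stochastic games the normalized value converges~\cite{BK}, and it is stable under relative changes of the transition probabilities, uniformly in $\gamma$~\cite{Solan}. These results apply to the expected regret against a fixed lookahead rule, but not to the non-causal benchmark. Convergence can fail with compact action sets~\cite{Vigeral} or hidden states~\cite{Ziliotto}, and the long-run value of a partially observed MDP cannot be approximated by any algorithm~\cite{MHC}.

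Without chance, Hunter, P\'erez and Raskin studied regret against the best run in hindsight. They solved a gap version for a fixed discount factor~\cite{HPRd} and proved that the exact mean-payoff problem is undecidable~\cite{HPRm}. Closest to our method are results on long matrix products. Colcombet and Daviaud~\cite{CD} used factorization forests to compare distance automata approximately, which makes the least growth rate of max-plus products approximable~\cite{DGM}. That problem has one player and no chance. For two players without chance, Akian, Gaubert and Marchesini proved that growth-rate games have a value~\cite{AGM}, and with Morris they approximated it under a strict positivity assumption~\cite{AGMM}. We assume no positivity, ergodicity or controllability of~\eqref{eq:dynamics}.

Our proofs borrow several ideas. The vector state is the information state of minimax control~\cite{BR}, also used for discounted-sum automata~\cite{BH}. Replacing chance by bets is an idea from~\cite{Martin,SV}. We also use a discrete Tanaka formula, sign-compatible decompositions~\cite{Rockafellar}, and a factorization theorem of Colcombet~\cite{Colcombet}.

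\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We extend the exact solution of~\cite{PS} to ambiguity sets and to the non-causal benchmark (Theorem~\ref{thm:exact}). This step uses standard arguments.
\item For polytopic ambiguity sets, we show that one finite DP approximately solves all problems with a long enough effective horizon (Theorem~\ref{thm:main}). This is our main result. It gives a common limit for the discounted and finite-horizon per-stage regrets, with a rate.
\item For the non-causal benchmark, we bound the sensitivity of the optimal regret to relative errors in the disturbance probabilities, uniformly in the horizon (Theorem~\ref{thm:sens}).
\end{itemize}

Section~\ref{sec:setting} defines the problem and Section~\ref{sec:results} states the results. Examples appear in Section~\ref{sec:examples}, proofs in Section~\ref{sec:proofs}, and open questions in Section~\ref{sec:conclusions}.

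\section{Setting and Problem Formulation}\label{sec:setting}

\subsection{Notation}
We write $w_i^j=(w_i,\dots,w_j)$ and $\mathbf w=(w_0,w_1,\dots)$, and $|u|$ is the length of a word $u$. Matrices have entries in $\mathbb R\cup\{-\infty\}$ and are multiplied by
\[
(X\otimes Y)(p,q)=\max_{l}\{X(p,l)+Y(l,q)\}.
\]
The identity matrix has $0$ on the diagonal and $-\infty$ elsewhere. For $c\ge0$, the matrix $cX$ is obtained by multiplying the finite entries of $X$ by $c$. We call $0X$ the \emph{support} of $X$. The distance $\|X-Y\|$ is the largest difference between corresponding finite entries if the supports agree, and is $+\infty$ otherwise. Row vectors follow the same conventions. We often use
\begin{align}\label{eq:basic}
c(X\otimes Y)=cX\otimes cY,\qquad
\|X\otimes Y-X'\otimes Y'\|\le\|X-X'\|+\|Y-Y'\|.
\end{align}

\subsection{Disturbance-Driven Systems with Ambiguous Laws}
The sets $\States,\A,\W$ are finite and $s_0$ is given. After an affine rescaling, the rewards $r(s,a,w)$ lie in $[0,1]$. A causal policy is a sequence of deterministic rules $a_t=\pi_t(w_0^{t-1})$.

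An \emph{ambiguity set} is a nonempty compact convex set $\Amb$ of laws on $\W$. A law $Q$ of $\mathbf w$ is \emph{admissible} if, for every $t$, the conditional law of $w_t$ given $w_0^{t-1}$ lies in $\Amb$ almost surely. A singleton gives i.i.d.\ disturbances, and the full simplex gives unrestricted ones. Both are polytopes, as are all total-variation and Wasserstein balls on $\W$.

Returns are normalized by a weight sequence $\theta$, which is either \emph{discounted} or \emph{uniform}:
\[
\theta^\gamma_t=(1-\gamma)\gamma^t\quad(0<\gamma<1),
\qquad\qquad
\theta^T_t=\tfrac1T\mathbf 1\{t<T\}.
\]
The return of $\pi$ is $V_\theta(\pi;\mathbf w)=\sum_t\theta_t\,r(s_t,a_t,w_t)$. The effective horizon is $1/\theta_0$.

\subsection{Benchmarks and Dynamic Regret}
The benchmark starts from $s_0$ and meets the same disturbances as the controller. Its return is $V^{\mathrm L}_\theta(\mathbf w)$. A \emph{lookahead benchmark} follows a fixed rule $a_t^{\mathrm L}=\beta(s_t^{\mathrm L},w_t^{t+k-1})$. The \emph{non-causal benchmark} obtains the largest return of any action sequence on $\mathbf w$.

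Fix a $1$-Lipschitz loss $\varphi:[-1,1]\to\mathbb R$, extended to $\mathbb R$ by its endpoint values. The pathwise regret and the optimal regret are
\begin{align}\label{eq:regret}
R_\theta(\pi;\mathbf w)=V^{\mathrm L}_\theta(\mathbf w)-V_\theta(\pi;\mathbf w),
\qquad
\Reg_\theta=\inf_\pi\ \sup_{Q\text{ admissible}}\E_Q\,\varphi\big(R_\theta(\pi;\mathbf w)\big).
\end{align}
The loss $\varphi(x)=x$ gives the expected regret, and $\varphi(x)=(x-c)^+$ gives the expected excess over a tolerance $c$. With $\varphi(x)=x$, the full simplex and a lookahead benchmark, $\Reg_{\theta^\gamma}$ is $1-\gamma$ times the quantity in~\cite[Theorem~1]{PS}.

\section{Main Results}\label{sec:results}

We first express the regret as a matrix product. For each benchmark we define a set $\X$ of size $d$ and matrices $M(a,w)$ indexed by $\X$.

For the non-causal benchmark, $\X=\States\times\States$ and the initial index is $(s_0,s_0)$. The entry from $(s,s^{\mathrm L})$ to $(f(s,a,w),s')$ is
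\[
\max\{r(s^{\mathrm L},b,w): b\in\A,\ f(s^{\mathrm L},b,w)=s'\}-r(s,a,w),
\]
where $\max\emptyset=-\infty$. All other entries are $-\infty$.

For a lookahead benchmark we use the delayed state of~\cite{PS}. At time $t$ it consists of $s_t$, the state $s^{\mathrm L}_{\max(t-k,0)}$, and the last $\min(t,k)$ disturbances. Each row has one finite entry, located at the next such state. This entry is the benchmark's reward of stage $t-k$ (zero if $t<k$) minus the controller's reward of stage $t$. Note that $d>k$.

In both cases the finite entries lie in $[-1,1]$ and every row contains one. Let $z_0$ be the row vector that is $0$ at the initial index and $-\infty$ elsewhere, and put
\[
\widehat R_\theta=\lim_{t\to\infty}\max\big(z_0\otimes\theta_0M(a_0,w_0)\otimes\dots\otimes\theta_tM(a_t,w_t)\big).
\]
For the non-causal benchmark $\widehat R_\theta=R_\theta$. For a lookahead benchmark the delay gives
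\begin{align}\label{eq:delay}
|\widehat R_\theta-R_\theta|\le\sum_t(\theta_t-\theta_{t+k})\le k\theta_0 .
\end{align}
In the discounted case this error disappears if the delayed benchmark reward is multiplied by $\gamma^{-k}$. Let $M^\gamma$ denote the matrices so modified, with $M^\gamma=M$ for the non-causal benchmark.

\begin{definition}[Robust Regret--Bellman operator]
For a vector $z$ with $\max z=0$, let $\rho(z,a,w)=\max(z\otimes M^\gamma(a,w))$ and $F(z,a,w)=\gamma^{-1}\big(z\otimes M^\gamma(a,w)-\rho(z,a,w)\big)$. For a bounded function $J$ of such vectors, define
\begin{align}\label{eq:bellman}
(\mathcal RJ)(z)=\min_{a\in\A}\max_{P\in\Amb}\sum_wP(w)\big\{\rho(z,a,w)+\gamma J(F(z,a,w))\big\}.
\end{align}
\end{definition}

\begin{theorem}[Exact solution for a given discount factor]\label{thm:exact}
Let $\varphi(x)=x$. For either benchmark and any ambiguity set, $\mathcal R$ has a unique bounded fixed point $J^\star$, and $\Reg_{\theta^\gamma}=(1-\gamma)J^\star(z_0)$. An optimal policy plays a minimizer of~\eqref{eq:bellman} for $J^\star$ at $z_t$, and updates $z_{t+1}=F(z_t,a_t,w_t)$.
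\end{theorem}

For a lookahead benchmark each $z_t$ has one finite coordinate, so it is an element of $\X$. With the full simplex, Theorem~\ref{thm:exact} is then the theorem of~\cite{PS}, up to a rescaling of the value function. For the non-causal benchmark the $z_t$ can take infinitely many values. The main theorem replaces this infinite problem by a finite one that does not involve $\gamma$.

\begin{definition}[Reference DP]\label{def:dp}
Let $\theta_0\ge\dots\ge\theta_{\tau-1}\ge0$ have sum at most $1$. For vectors $z$ with at least one finite coordinate, set $G_\tau(z)=\varphi(\max z)$ and
\begin{align}\label{eq:dp}
G_t(z)=\min_{a\in\A}\max_{P\in\Amb}\sum_wP(w)\,G_{t+1}\big(z\otimes\theta_tM(a,w)\big),\qquad 0\le t<\tau.
\end{align}
The \emph{reference DP of horizon $N$} is the case $\tau=N$, $\theta_t=1/N$. Its value is $g_N=G_0(z_0)$.
\end{definition}

\begin{theorem}[One DP for all long horizons]\label{thm:main}
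Let $\Amb$ be a polytope. There is a constant $c$, depending only on $d$, $|\A|$, $|\W|$ and $\Amb$, such that for each $\varepsilon\in(0,1)$ some integer
\[
N_0(\varepsilon)\le\exp\big((2/\varepsilon)^c\big)
\]
has the following property. For either benchmark, every $1$-Lipschitz loss, every $N\ge N_0(\varepsilon)$, and every discounted or uniform $\theta$ with $\theta_0\le1/N$,
\[
|\Reg_\theta-g_N|\le\varepsilon .
\]
Moreover, a causal policy that takes its actions from the reference DP, applied to a compressed history, achieves $\E_Q\,\varphi(R_\theta)\le g_N+\varepsilon$ under every admissible $Q$.
\end{theorem}

The proof constructs the policy. The constants $c$ and $N_0$ are computable when $\Amb$ has rational vertices. The DP table is the same for all $\gamma\ge1-1/N$ and all $T\ge N$; only the online compression depends on $\gamma$ or $T$.

\begin{corollary}[Limit and complexity]\label{cor:limit}
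Let $\Amb$ be a polytope.
\begin{enumerate}
\item For either benchmark, $\Reg_{\theta^\gamma}$ as $\gamma\to1$ and $\Reg_{\theta^T}$ as $T\to\infty$ have a common limit $g$. For $\theta_0<1$,
\[
|\Reg_\theta-g|\le4\big(\ln(1/\theta_0)\big)^{-1/c}.
\]
\item For the non-causal benchmark and every $\gamma$ or $T$, the value $\Reg_\theta$ can be computed within $\varepsilon$ using $\exp((2/\varepsilon)^{c'})$ arithmetic operations and evaluations of $\varphi$. Here $c'$ depends only on $|\States|$, $|\A|$, $|\W|$ and $\Amb$.
\end{enumerate}
\end{corollary}

For the non-causal benchmark $d=|\States|^2$, so no lookahead length enters these bounds. If $\varphi$ is nondecreasing, the guarantee of the resulting policy holds against all lookahead rules simultaneously.

\subsection*{Optimal regret for general ambiguity sets}

\begin{theorem}[Sensitivity]\label{thm:sens}
Consider the non-causal benchmark, and put $m=2^{d^2}$ and $K=12m^22^m$. Let $\Amb,\Amb'$ be ambiguity sets. Suppose that for every $P'\in\Amb'$ there is $P\in\Amb$ with $|P(w)-P'(w)|\le\delta P'(w)$ for all $w$. Then, for every discounted or uniform $\theta$,
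\[
\Reg_\theta(\Amb')\le\Reg_\theta(\Amb)+2K\delta .
\]
Consequently, the discounted and finite-horizon regrets have a common limit for every ambiguity set whose laws all have full support.
\end{theorem}

The last statement covers, for example, sufficiently small relative-entropy balls around a fully supported law.

\section{Examples}\label{sec:examples}

Both examples use the non-causal benchmark and $\A=\W=\{0,1\}$.

\smallskip
\textbf{An irrevocable choice:}
The first action selects a machine $i$ forever, and the reward at each later stage is $\mathbf 1\{w_t=i\}$. Let $\Amb=\{P:|P(1)-\frac12|\le b\}$ with $0\le b\le\frac12$, and let $\varphi(x)=x$. Choosing machine $1$ gives regret $(\sum_{t\ge1}\theta_t(1-2w_t))^+$. By monotonicity the worst law is i.i.d.\ with $P(0)=\frac12+b$, so $g=2b$. For $b=0$ the central limit theorem gives $\Reg_{\theta^T}\sim(2\pi T)^{-1/2}$. Thus the $O(1/T)$ convergence of finite MDPs does not carry over.

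\smallskip
\textbf{One decisive disturbance:}
Let the disturbances be fair coin flips. If $w_0=0$, all later rewards are zero. If $w_0=1$, the later rewards are $\mathbf 1\{a_t=w_t\}$. Then $g=\frac12\varphi(0)+\frac12\varphi(\frac12)$. One random draw changes the per-stage regret by a constant, however long the horizon. Chance therefore cannot be replaced by an adversary confined to sequences with typical frequencies. Lemma~\ref{lem:variation} below bounds the combined effect of such draws.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The function $\rho$ is bounded because every row of $M^\gamma$ has a finite entry. Hence $\mathcal R$ is a $\gamma$-contraction on bounded functions, and $J^\star$ exists and is unique. Put $\Gamma_t=\sum_{i<t}\gamma^i\rho(z_i,a_i,w_i)$. Induction gives
\[
z_0\otimes M^\gamma(a_0,w_0)\otimes\dots\otimes\gamma^{t-1}M^\gamma(a_{t-1},w_{t-1})=\Gamma_t+\gamma^tz_t ,
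\]
so $R_{\theta^\gamma}=(1-\gamma)\lim_t\Gamma_t$. Under the stated policy, the bounded process $\Gamma_t+\gamma^tJ^\star(z_t)$ is a supermartingale for every admissible law. Against any policy, choosing a maximizing $P$ for $(z_t,a_t)$ at each stage defines an admissible law under which it is a submartingale. Take expectations and let $t\to\infty$.
\end{proof}

From now on we add a constant to $\varphi$ so that $0\le\varphi\le2$. Theorem~\ref{thm:main} rests on three lemmas. The first two turn chance into a sequence of bounded bets. The third shortens a history while approximately preserving its matrix product.

\subsection{Three lemmas}

Consider the DP of Definition~\ref{def:dp}, with $\theta_t=0$ for $t\ge\tau$. By backward induction, $G_t(z)$ is the value of the remaining game with payoff $\varphi(\max z_\tau)$, where $z_t=z$ and $z_{i+1}=z_i\otimes\theta_iM(a_i,w_i)$. Therefore
\begin{align}\label{eq:lip}
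|G_t(z)-G_t(z')|\le\|z-z'\|,\qquad |G_t(z)-G_{t+1}(z)|\le\theta_t .
\end{align}
For the second bound, compare the weights $(\theta_t,\dots,\theta_{\tau-1})$ with $(\theta_{t+1},\dots,\theta_{\tau-1},0)$. Their $\ell_1$ distance is $\theta_t$, and a stage of weight zero does not change $\max z$.

Let $m=2^{d^2}$ and $K=12m^22^m$.

\begin{lemma}[Variation of the value]\label{lem:variation}
Let $y_t=G_t(z_t)$ for all $t$, or $y_t=2-G_t(z_t)$ for all $t$. There are numbers $H_t\in[1,2^m]$, depending only on $(t,z_t)$, such that for every sequence of actions and disturbances and every $n\le\tau$,
\begin{align}\label{eq:variation}
\sum_{t<n}|y_{t+1}-y_t|\le K+\sum_{t<n}H_t\,(y_{t+1}-y_t).
\end{align}
\end{lemma}

\begin{proof}
We treat the first case. For the second, replace $G_t$ by $2-G_t$ throughout. We cover the sequence $y_t$ by finitely many curves of bounded variation, and then apply a Tanaka inequality to each curve.

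\pstep{Step 1: Levels.}
Let $\Lambda_t\subset[0,2]$ be the set of numbers $G_t(z_t\otimes E)$, where $E$ ranges over the $\{0,-\infty\}$-matrices with a finite entry in every row. This set has at most $m$ points and contains $y_t$. The matrix $\theta_tM(a_t,w_t)\otimes E$ is within $\theta_t$ of its support, which is again such a matrix. By~\eqref{eq:lip}, every point of $\Lambda_{t+1}$ is therefore within $2\theta_t$ of a point of $\Lambda_t$.

\pstep{Step 2: Curves.}
For $1\le j\le m$, let $L_j(t)\in[0,2]$ be the least total length of $j$ closed intervals that cover $\Lambda_t$. Thus $L_m(t)=0$. Enlarging the intervals gives $L_j(t+1)\le L_j(t)+4j\theta_t$. The total increase of $L_j$ is at most $4m$, so its total variation is at most $2+8m\le10m$. The same bound holds for $\min\Lambda_t$, which falls by at most $2\theta_t$ per step.

An optimal cover by $j$ intervals omits the $j-1$ largest gaps between consecutive points of $\Lambda_t$. Hence the numbers $L_j(t)-L_{j+1}(t)$ are exactly these gaps, sorted and padded with zeros. For $I\subseteq\{1,\dots,m-1\}$ define
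\[
c^I_t=\min\Lambda_t+\sum_{j\in I}\big(L_j(t)-L_{j+1}(t)\big)\in[0,2].
\]
Each point of $\Lambda_t$ is $\min\Lambda_t$ plus the gaps on its left. So at every time $y_t=c^I_t$ for some $I$. Each $L_j$ enters $c^I$ with coefficient $-1$, $0$ or $1$, so $c^I$ has total variation at most $10m^2$.

\pstep{Step 3: Summation.}
Write $\Delta_t=y_{t+1}-y_t$ and $x^-=(-x)^+$. For each curve $c=c^I$,
\[
(c_{t+1}-y_{t+1})^+-(c_t-y_t)^++|c_{t+1}-c_t|
\ \ge\ \mathbf 1\{y_t=c_t\}\Delta_t^--\mathbf 1\{y_t<c_t\}\Delta_t .
\]
Indeed, the left side is at least $(c_t-y_{t+1})^+-(c_t-y_t)^+$, and one checks the three signs of $c_t-y_t$. Summing over $t<n$ and over the $2^{m-1}$ curves gives
\[
\sum_{t<n}\Delta_t^-\le2^{m-1}(2+10m^2)+\sum_{t<n}n_t\Delta_t,
\qquad n_t=\#\{I:c^I_t>y_t\}<2^{m-1}.
\]
Since $|\Delta_t|=2\Delta_t^-+\Delta_t$, the claim holds with $H_t=2n_t+1$.
\end{proof}

Let $\Cone\subseteq\mathbb R^\W$ be a convex cone. A \emph{schedule} for $\xi\in\Cone$ is a finite list of instructions of two kinds: \emph{stakes}, which are vectors in $\Cone\cap[-1,1]^\W$, and \emph{tests} of elements of $\W$. We require that the stakes sum to $\xi$, that each $w$ is tested exactly once, and that all stakes after the test of $w$ vanish at $w$.

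\begin{lemma}[Schedules]\label{lem:schedule}
For every polyhedral cone $\Cone$ there is a constant $K_\Cone$ such that each $\xi\in\Cone$ has a schedule in which every $w$ is tested within the first $K_\Cone(1+|\xi(w)|)$ instructions.
\end{lemma}

\begin{proof}
The case $\Cone=\{0\}$ is trivial. Otherwise, choose finitely many generators of sup norm $1$ for the intersection of $\Cone$ with each closed orthant. Let $J$ be their total number, and let $\alpha>0$ be the least modulus of a nonzero coordinate among them.

Write $\xi=\sum_ic_ie_i$ using generators of one orthant, with $0<c_1\le c_2\le\cdots$. In this order, split each $c_ie_i$ into $\lceil c_i\rceil$ equal stakes. Test $w$ just after the stakes of the last $i$ with $e_i(w)\ne0$, or at the start if there is no such $i$. There is no cancellation within an orthant, so this $i$ satisfies $\alpha c_i\le|\xi(w)|$. The test of $w$ thus has position at most $|\W|+J(1+|\xi(w)|/\alpha)$.
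\end{proof}

An \emph{eraser} is a map $\kappa$ on words that fixes the empty word and for which $\kappa(u\sigma)$ is always a prefix of $\kappa(u)\sigma$. It appends each incoming letter and may then delete a suffix. Given matrices $\bM(\sigma)$ for the letters, $\bM(u)$ denotes their product along $u$.

\begin{lemma}[Online compression]\label{lem:compress}
Let $D\ge1$ and $\eta\in(0,1)$. There is $C\le\exp(c_D\,\eta^{-D^2-1})$, with $c_D$ depending only on $D$, such that the following holds. For any alphabet, any $D\times D$ matrices $\bM(\sigma)$ with finite entries in $[-1,1]$, and any real $\lambda\ge1$, there is an eraser $\kappa$ with
\[
\|\lambda\bM(\kappa(u))-\bM(u)\|\le\eta|u|+C\lambda\qquad\text{for all words }u.
\]
In particular, $\bM(\kappa(u))$ and $\bM(u)$ have the same support.
\end{lemma}

We call $\lambda$ the \emph{rate} and the left side the \emph{error}. The lemma is proved in Section~\ref{sec:compress}. Erasers can be concatenated: cut the input online into pieces, run a separate eraser on each piece, and join the outputs. The result is an eraser, and the errors add by~\eqref{eq:basic}.

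\subsection{The main theorem and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\varepsilon/17$. We show that either player can transfer its guarantee from the reference DP to the problem with weights $\theta$. Call that player the \emph{bettor}. Each stage begins with a \emph{header}, which determines a polyhedral cone.
\begin{itemize}
\item If the bettor is the controller, a header is an action $a$, and its cone is $\{\xi:\sum_wP(w)\xi(w)\le0\text{ for all }P\in\Amb\}$. We set $y_t=G_t(z_t)$ and $\psi=\varphi$.
\item If the bettor is the adversary, a header is a pair $(a,P)$, where the controller supplies $a$ and the bettor chooses a vertex $P$ of $\Amb$. Its cone is $\{\xi:\sum_wP(w)\xi(w)\le0\}$. We set $y_t=2-G_t(z_t)$ and $\psi=2-\varphi$.
\end{itemize}
Here $G_t$ refers to the reference DP, so $y_0$ is $g_N$ or $2-g_N$. The bets below are only bookkeeping and do not affect the system.

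\pstep{Step 1: A betting protocol.}
We record a stage as a word, called a \emph{round}. A round starts with a header, at which point the set $O$ of open disturbances is $\W$. It continues with letters of two kinds. A \emph{stake letter} is a vector in $[-1,1]^\W$ that lies in the header's cone and vanishes outside $O$. A \emph{closing letter} removes a specified element from $O$. The round ends with an \emph{outcome letter} $(a,w)$, where $a$ is the header's action and $w\in O$. The winnings of the round are the sum of the $w$-coordinates of its stakes.

These rules are checked by a finite deterministic automaton, whose states are ``idle'' and the pairs (header, $O$). Assign to each letter a block-diagonal matrix $\bM$ with five blocks.
\begin{enumerate}
\item The \emph{regret block} is $M(a,w)$ for an outcome letter $(a,w)$, and the identity otherwise.
\item The \emph{protocol block} has $0$ at the transitions of the automaton on that letter, and $-\infty$ elsewhere.
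\item The \emph{account block} is indexed by $\W$. For a stake $\xi$ it is diagonal with entries $\xi(w)$. For an outcome $(a,w)$ it has zeros in row $w$ and $-\infty$ in the other rows. Otherwise it is the identity.
\item The \emph{round counter} is the scalar $1$ for an outcome letter and $0$ otherwise.
\item The \emph{letter counter} is the scalar $1$.
\end{enumerate}
The dimension $D$ depends only on $d,|\A|,|\W|$ and $\Amb$. The support of $\bM(u)$ determines the automaton's state after $u$. If $u$ consists of complete rounds, the largest entry of its account block is its total winnings $\win(u)$. Let $\val(u)$ be the largest entry in the initial row of its regret block.

\pstep{Step 2: A strategy for horizon $N$.}
In round $t<N$ the bettor makes an optimal choice in~\eqref{eq:dp}. The adversary, in particular, chooses a maximizing vertex for the given action. The vector $\Delta_t$ of possible increments $y_{t+1}-y_t$, indexed by $w_t$, then lies in the header's cone. So does
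\[
\xi_t=N(1+\delta H_t/K)\,\Delta_t,
\]
with $H_t$ from Lemma~\ref{lem:variation}. For $t\ge N$ the bettor makes a fixed arbitrary choice and sets $\xi_t=0$.

The bettor then follows the schedule of Lemma~\ref{lem:schedule} for $\xi_t$. A test of $w$ produces the outcome letter if $w=w_t$, and the closing letter for $w$ otherwise. Call a word \emph{consistent} if it is a prefix of a word produced in this way. Inside a round, a consistent word determines the next instruction.

Let $\hat u$ be a consistent word made of $n$ complete rounds. Put $n'=\min(n,N)$ and $\TV=\sum_{t<n'}|y_{t+1}-y_t|$. Let $K'=1+2\max K_\Cone$, the maximum being over the finitely many cones. Lemma~\ref{lem:variation}, Lemma~\ref{lem:schedule} and~\eqref{eq:lip} give, respectively,
\begin{align*}
\win(\hat u)/N&\ge y_{n'}-y_0+(\delta/K)\TV-\delta,\\
|\hat u|/N&\le K'(n/N+\TV),\\
|y_{n'}-\psi(\val(\hat u)/N)|&\le|n/N-1|.
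\end{align*}
The second line uses $\delta H_t/K\le1$. For $n>N$, the third uses that a round changes $\val$ by at most $1$. With $\zeta=\delta/(KK')$, these inequalities combine into
\begin{align}\label{eq:short}
\psi\Big(\frac{\val(\hat u)}N\Big)+\zeta\frac{|\hat u|}N
\le y_0+\frac{\win(\hat u)}N+2\delta+2\Big|\frac nN-1\Big| .
\end{align}
This holds for every such word, whatever its probability. That is essential, because erasing will distort the law of the disturbances. The term $\zeta|\hat u|/N$ will pay for the compression error.

\pstep{Step 3: A strategy for the weights $\theta$.}
For $\theta=\theta^T$, set $\tau=T$ and $\theta'=\theta$. For $\theta=\theta^\gamma$, let $\tau$ be the first time with $\gamma^\tau\le\delta$. For $t<\tau$, round $\theta_t$ down to a number $\theta'_t$ of the form $\theta_0(1-\delta)^i$, and set $\theta'_t=0$ for $t\ge\tau$. In both cases
\begin{align}\label{eq:round}
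0\le\theta'_t\le\theta_t,\qquad\sum_t(\theta_t-\theta'_t)\le2\delta .
\end{align}
The stages before $\tau$ form at most $2+\delta^{-1}\ln(1/\delta)\le\delta^{-2}$ intervals on which $\theta'_t$ is constant.

Let $C$ be the constant of Lemma~\ref{lem:compress} for $\eta=\zeta/8$. On the rounds of each interval use the eraser of rate $1/(N\theta'_t)\ge1$, and let $\kappa$ be the concatenation of these erasers. Let $N_0$ be the least integer that is at least $\max(C/\delta^3,d/\delta)$ for both choices of bettor. Since $\eta$ is a constant multiple of $\varepsilon$, this $N_0$ has the stated size.

In the actual system the bettor maintains a word $u$ with one round per stage. It obtains each new letter $\sigma$ by applying the strategy of Step~2 to $\kappa(u)$. The header specifies the move actually played, and tests are answered using the actual $w_t$. From stage $\tau$ on the bettor plays arbitrarily.

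By induction, $\kappa(u)$ is consistent, and $u$ obeys the protocol and reaches the same automaton state as $\kappa(u)$. Indeed, the actual $w_t$ stays open throughout the round, so $\kappa(u)\sigma$ is consistent, and hence so is its prefix $\kappa(u\sigma)$. Equality of the automaton states follows from equality of the supports.

Every round ends. During stage $t$ the word $\kappa(u)$ has at most $t$ outcome letters, and consistent words with this property have bounded length. On the other hand, the letter counter in Lemma~\ref{lem:compress} forces $|\kappa(u)|\to\infty$ if $|u|\to\infty$.

The controller writes its header before $w_t$ arrives, and writes the rest of the round afterwards. It never needs to know the adversary's law. Its strategy is therefore a deterministic causal policy. Against any causal policy, the adversary's strategy defines an admissible law.

\pstep{Step 4: The actual bets have nonpositive mean.}
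Fix the past and the header of stage $t$, and let $\Xi_t(w)$ be the winnings of the actual round when $w_t=w$. The rounds for two disturbances agree until one of the two is tested. Let $w^*$ have the longest round. For any $w\ne w^*$, the round for $w$ follows the round for $w^*$ up to the test of $w$, and all later stakes vanish at $w$. Thus $\Xi_t$ is the sum of all stakes in the round for $w^*$, and it lies in the header's cone. It follows that
\begin{align}\label{eq:fair}
\E\,\Omega\le0,\qquad\text{where }\Omega=\sum_{t<\tau}\theta'_t\,\Xi_t(w_t).
\end{align}
If the bettor is the controller, this holds under every admissible law. If it is the adversary, this holds under the law it generates.

\pstep{Step 5: Comparison.}
Let $u$ be the word after $\tau$ rounds. Then $\hat u=\kappa(u)$ consists of complete rounds, say $n$ of them. Let $\bM'(u)$ be the product along $u$ in which the matrices of round $t$ are scaled by $\theta'_t$, and let $\ell$ be its letter counter. Multiply the bound of Lemma~\ref{lem:compress} on each interval by that interval's weight, and sum. This gives
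\[
e:=\|\tfrac1N\bM(\hat u)-\bM'(u)\|\le\eta\ell+\frac{C}{\delta^2N}\le\eta\ell+\delta .
\]
Since $\ell\le|\hat u|/N+e$ and $\eta=\zeta/8\le\frac12$, we obtain
\begin{align}\label{eq:error}
4e\le\zeta|\hat u|/N+8\delta .
\end{align}
The regret block, the account block and the round counter, together with~\eqref{eq:delay} and~\eqref{eq:round}, give
\[
\Big|\frac{\val(\hat u)}N-R_\theta\Big|\le e+3\delta,\qquad
\Big|\frac{\win(\hat u)}N-\Omega\Big|\le e,\qquad
\Big|\frac nN-1\Big|\le e+2\delta .
\]
Substituting in~\eqref{eq:short} and using~\eqref{eq:error},
\[
\psi(R_\theta)\le y_0+\Omega+4e+9\delta-\zeta|\hat u|/N\le y_0+\Omega+\varepsilon .
\]
Take expectations and apply~\eqref{eq:fair}. For the controller, this gives $\E_Q\varphi(R_\theta)\le g_N+\varepsilon$ for all admissible $Q$. For the adversary, it gives, against every policy, an admissible $Q$ with $\E_Q\varphi(R_\theta)\ge g_N-\varepsilon$.
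\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
All values $\Reg_\theta$ with $1/\theta_0\ge N_0(\varepsilon)$ lie in one interval of length $2\varepsilon$. This proves the existence of a common limit. The rate follows by taking $\varepsilon=2(\ln(1/\theta_0))^{-1/c}$, and it is trivial if this number is at least $1$.

For the second claim let $N=N_0(\varepsilon/4)$ and $\tau=\lceil N\ln(4/\varepsilon)\rceil$. If $\theta_0\le1/N$, replace $\theta$ by $\theta^N$. Otherwise truncate $\theta$ after $\tau$ stages. Either change moves the value by at most $\varepsilon/4$. Rounding the entries of each $\theta_tM(a,w)$ to multiples of $\varepsilon/(4\tau)$ moves it by at most $\varepsilon/4$ more. The DP~\eqref{eq:dp} then has at most $\tau$ stages, with at most $(16\tau/\varepsilon+2)^d$ reachable vectors at each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
By truncation it suffices to treat weights as in Definition~\ref{def:dp}. We may assume $2^m\delta\le\frac12$, since otherwise $2K\delta\ge2$. Use the policy that is optimal in~\eqref{eq:dp} for $\Amb$. Put $y_t=G_t(z_t)$, $\Delta_t=y_{t+1}-y_t$ and $\TV=\sum_{t<\tau}|\Delta_t|$.

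The increment $\Delta_t$ has nonpositive mean under every $P\in\Amb$. Under a law admissible for $\Amb'$, the hypothesis therefore gives
\[
\E[\Delta_t\mid w_0^{t-1}]\le\delta\,\E[\,|\Delta_t|\mid w_0^{t-1}].
\]
By~\eqref{eq:variation}, $\E\,\TV\le K+2^m\delta\,\E\,\TV$, so $\E\,\TV\le2K$. Hence $\E\varphi(R_\theta)=\E y_\tau\le y_0+2K\delta$, as claimed.

Now suppose all laws in $\Amb'$ have full support. By compactness, all their probabilities are at least some $p>0$. Let $\Amb\subseteq\Amb'$ be the convex hull of a finite $p\delta$-net in the sup norm. Then $0\le\Reg_\theta(\Amb')-\Reg_\theta(\Amb)\le2K\delta$ for every $\theta$. Apply Corollary~\ref{cor:limit} to $\Amb$ and let $\delta\to0$.
\end{proof}

\subsection{Online compression}\label{sec:compress}

We use Colcombet's theorem on deterministic forward Ramseyan splits.

\begin{fact}[\cite{Colcombet}]
For every finite monoid one can construct an integer $h$ and a deterministic finite automaton that reads any sequence $e_1,e_2,\dots$ of monoid elements from left to right and labels each position by a number in $\{1,\dots,h\}$, with the following property. Suppose that positions $x<y$ and $x'<y'$ all have the same label, and that no position between the first and the last of the four has a larger label. Then
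\begin{align}\label{eq:ramsey}
(e_{x+1}\cdots e_y)(e_{x'+1}\cdots e_{y'})=e_{x+1}\cdots e_y .
\end{align}
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Add an isolated \emph{clock} index whose diagonal entry is $1$ for every letter, and replace each finite entry $x$ by $(x+1)/2$. An error bound for the new matrices gives three times that bound for the original ones. So we may work in dimension $n=D+1$, with the finite entries of $\bM(u)$ in $[0,|u|]$ and its clock entry equal to $|u|$.

Apply the Fact to the monoid of supports, and label the letters online. Let $\mathcal L_j$ be the set of labeled words that have the property in the Fact and use only labels at most $j$. This set is closed under taking contiguous subwords. Put $\alpha=1/\lceil40h/\eta\rceil$ and $\alpha_j=8j\alpha$, so that $\alpha_h\le\eta/5$. We prove by induction on $j\le h$ that there is $C_j$ such that, for every rate $\lambda\ge1$, some eraser on $\mathcal L_j$ has error at most
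\begin{align}\label{eq:induction}
\alpha_j|u|+C_j\lambda .
\end{align}
The set $\mathcal L_0$ contains only the empty word, so we take $C_0=0$. Assume the claim for some $j<h$.

Consider a word $v\in\mathcal L_{j+1}$ with $q$ letters labeled $j+1$. The \emph{plain method} at rate $\mu\ge1$ copies those letters and applies the induction hypothesis to the $q+1$ remaining stretches. Its error is at most
\begin{align}\label{eq:plain}
\alpha_j|v|+(q+1)(C_j+1)\mu .
\end{align}
We must remove the dependence on $q$.

\pstep{Step 1: Blocks and groups.}
Let $u\in\mathcal L_{j+1}$. Let $u_0$ be its prefix through the first letter labeled $j+1$, or all of $u$ if there is none. Cut the remainder after every letter labeled $j+1$, and call the completed pieces \emph{blocks}. Collect consecutive blocks into \emph{groups}. A group closes with the first of its blocks whose length is at most $\alpha$ times the current length of the group. This gives an online decomposition
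\[
u=u_0v_1\cdots v_\nu v_*
\]
with closed groups $v_i$ and a possibly empty unfinished group $v_*$.

A block that ends after position $\ell$ of a group, without closing it, has length greater than $\alpha\ell$. So at most $1/\alpha+2$ blocks end in the positions $(\ell,2\ell]$ of a group. On those positions, the second term of~\eqref{eq:plain} is at most $C'\mu$, where $C'=(1/\alpha+3)(C_j+1)$. Put
\[
L=\lceil2C'/\alpha\rceil,\qquad Y=(1/\alpha+2)^{D^2},\qquad B=2^{2Y/\alpha}3^YL .
\]

\pstep{Step 2: Compressing one group.}
While reading a group $v$, we maintain the output $\hat v$ of an eraser and a multiplier $\mu\in[1,\lambda]$ such that
\begin{align}\label{eq:group}
\|\mu\bM(\hat v)-\bM(v)\|\le(\alpha_j+5\alpha)|v|,
\qquad\text{and}\qquad
\mu=\lambda\ \text{ or }\ |v|\le B\mu .
\end{align}
Copy the first $L$ letters, with $\mu=1$. Perform an update when $|v|=L,2L,4L,\dots$. Between updates, run the plain method afresh at rate $\mu$ and append its output to $\hat v$.

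The \emph{type} of a nonempty word $x$ is $\bM(x)/|x|$ with its finite entries rounded down to multiples of $\alpha$. There are at most $Y$ types. We keep a list, initially empty, of marked prefixes of $\hat v$ with distinct types. An update is of one of two kinds.
\begin{enumerate}
\item[(a)] Suppose $\mu\le3^{-Y}\lambda$. If no marked prefix has the type of $\hat v$, mark $\hat v$. Otherwise let $x$ be the marked prefix of that type. Multiply $\mu$ by $|\hat v|/|x|$, cut $\hat v$ back to $x$, and discard the longer marks.
\item[(b)] If $\mu>3^{-Y}\lambda$, replace $\mu$ by $\min\{\lambda,(1+\alpha)\mu\}$.
\end{enumerate}
Either update moves $\mu\bM(\hat v)$ by at most $\alpha\mu|\hat v|$. The first $L$ letters are never erased in this step.

We claim that the error just after the update at length $\ell$ is at most $(\alpha_j+4\alpha)\ell$. This holds for $\ell=L$. If it holds for $\ell$, the clock gives $\frac45\ell\le\mu|\hat v|\le\frac65\ell$. Hence $\mu\le2\ell/L$ and $C'\mu\le\alpha\ell$. After $t\le\ell$ further letters, the error is at most $(\alpha_j+5\alpha)\ell+\alpha_jt$. In particular, $\mu|\hat v|\le\frac{12}5\ell$ just before the next update, so that update adds at most $3\alpha\ell$. The total is at most $(\alpha_j+4\alpha)2\ell$. This proves the claim and the first part of~\eqref{eq:group}.

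The same estimates show that $|\hat v|$ at most triples from one update to the next. After an update of kind (a), $\hat v$ is the longest marked prefix. So the $i$th marked prefix has length between $L$ and $3^{i-1}L$, and an update of kind (a) multiplies $\mu$ by at most $3^Y$. Thus $\mu\le\lambda$ throughout.

Until the first update of kind (b) we have $|v|/\mu\le\frac52\,3^{Y-1}L\le3^YL$. All later updates are of kind (b), because $\mu$ never decreases. Since $(1+\alpha)^{2Y/\alpha}\ge4^Y$, after $2Y/\alpha$ of them $\mu=\lambda$. This proves the second part of~\eqref{eq:group}.

\pstep{Step 3: Sampling the groups.}
Let $E$ be the support of the matrix of the first block. By~\eqref{eq:ramsey}, the support $E'$ of any block satisfies $E'\otimes E=E'$ and $E\otimes E'=E$. In particular $E\otimes E=E$. Define
\[
Z_i=\bM(v_i)\otimes E,\qquad X_i=E\otimes Z_i .
\]
If $b$ is the last block of $v_i$, then $\bM(b)$ and $\bM(b)\otimes E$ have the same support and finite entries in $[0,|b|]$. Hence
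\begin{align}\label{eq:last}
\|Z_i-\bM(v_i)\|\le|b|\le\alpha|v_i| .
\end{align}
Each $X_i$ has support $E$ and satisfies $X_i=E\otimes X_i\otimes E$. Let $x_i$ be the vector of its finite diagonal entries. One of these is the clock entry $|v_i|$.

Let $\mu_i$ be the final multiplier of $v_i$. When $v_i$ closes, we either keep $\hat v_i$ and set $c_i=\lambda/\mu_i$, or erase all of $\hat v_i$ and set $c_i=0$. We keep the first group and every group with $\mu_i=\lambda$. In all other cases we take the option that minimizes the Euclidean norm of
\[
S_i=\sum_{l=2}^i(c_l-1)x_l .
\]
By~\eqref{eq:group}, both $|c_i-1||v_i|$ and $(\lambda/\mu_i-1)|v_i|$ are at most $B\lambda$. If the group were kept with probability $\mu_i/\lambda$, then $c_i$ would have mean $1$ and variance $\lambda/\mu_i-1$. Our choice does at least as well, so
\[
\|S_i\|_2^2\le\|S_{i-1}\|_2^2+(\lambda/\mu_i-1)\,n|v_i|^2\le\|S_{i-1}\|_2^2+nB\lambda|v_i| .
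\]
Thus $\|S_i\|_2\le\Delta:=\sqrt{nB\lambda|u|}$ for every $i$.

We claim that
\begin{align}\label{eq:sample}
\Big\|\bigotimes_{i=2}^\nu c_iX_i-\bigotimes_{i=2}^\nu X_i\Big\|\le2n\Delta+(n-1)B\lambda .
\end{align}
Corresponding entries of the two products are maxima over the same paths in the transitive relation defined by $E$. So it suffices to compare the two weights of one path. Call a step from $p$ to $p'$ \emph{reversible} if $E(p',p)=0$. After an irreversible step from $p$, the path never returns to $p$. There are therefore at most $n-1$ irreversible steps, and each contributes at most $B\lambda$ to the difference.

The other steps form at most $n$ runs. Fix an index $q$ visited by a run. All indices of the run are related to $q$ in both directions. The identity $X_i=E\otimes X_i\otimes E$ then gives $X_i(p,p')=X_i(q,q)$ at each step of the run. The run thus contributes a difference of two values of $S_i(q)$, which is at most $2\Delta$ in modulus. This proves~\eqref{eq:sample}.

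\pstep{Step 4: Adding the errors.}
The output for $u$ consists of the plain method at rate $\lambda$ on $u_0$, then the kept words $\hat v_i$, then $\hat v_*$. Only suffixes are ever deleted, so this defines an eraser. By~\eqref{eq:plain}, the error on $u_0$ is at most $\alpha_j|u_0|+B\lambda$. By~\eqref{eq:group}, the error on $v_*$ at rate $\lambda$ is at most $(\alpha_j+5\alpha)|v_*|+2B\lambda$.

If $\nu\ge1$, replace each kept factor $\lambda\bM(\hat v_i)$ by $c_iZ_i$. By~\eqref{eq:group}, \eqref{eq:last} and the clock coordinate of $S_\nu$, this costs at most
\[
(\alpha_j+6\alpha)\sum_ic_i|v_i|\le(\alpha_j+6\alpha)\sum_i|v_i|+B\lambda+\Delta .
\]
Since $Z_i\otimes E=Z_i$ and $0X_i=E$, the product of the kept $c_iZ_i$ equals $c_1Z_1\otimes\bigotimes_{i\ge2}c_iX_i$. By~\eqref{eq:sample}, it is within $2n\Delta+nB\lambda$ of $Z_1\otimes\bigotimes_{i\ge2}X_i=\bigotimes_iZ_i$. By~\eqref{eq:last}, this last product is within $\alpha\sum_i|v_i|$ of $\bM(v_1\cdots v_\nu)$.

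The total error is therefore at most
\[
(\alpha_j+7\alpha)|u|+(2n+1)\Delta+(n+4)B\lambda .
\]
Since $(2n+1)\Delta\le\alpha|u|+\frac94n^3B\lambda/\alpha$, the bound~\eqref{eq:induction} holds for $j+1$ with $C_{j+1}=8n^3B/\alpha$.

Finally, $\ln(C_{j+1}+1)\le\ln(C_j+1)+O_D(Y/\alpha)$, and $h$ depends only on $D$. Hence $\ln C_h=O_D(\eta^{-D^2-1})$. Every input, once labeled, lies in $\mathcal L_h$, so the lemma holds with $C=3C_h$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We extended regret-optimal control of finite-state systems to ambiguous disturbance laws, Lipschitz losses of the regret, and the non-causal benchmark. For polytopic ambiguity sets, one finite DP determines the per-stage regret and a near-optimal policy for all sufficiently long effective horizons. Chance is handled by a pathwise bound on the variation of the value. The same bound controls the sensitivity to the disturbance law.

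The horizon in Theorem~\ref{thm:main} is far too large for numerical use, and we do not claim that it is optimal. We have not determined whether the limit exists for non-polytopic ambiguity sets that touch the boundary of the simplex. The proof also requires the controller to observe the disturbances. With hidden random disturbances and a lookahead benchmark, the problem is a form of partially observed stochastic control, where the undecidability results of~\cite{MHC} stand in the way.

\end{document}
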